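\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\eps}{\varepsilon}

\title{Networked Information Aggregation from Small Independent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the networked learning model of Kearns, Roth and Ryu, each agent in a directed acyclic graph regresses a label on a few features and on its parents' predictions. Existing analyses give the agents either the whole distribution or one common sample. We give each agent its own $m$ examples, and ask whether the network aggregates the examples as well as the features. For $d$-dimensional Gaussian data with randomly drawn features, an infinitely long path is asymptotically only as accurate as a single learner with $m$ examples, and below a sharp threshold $m\asymp d$ it learns nothing. Trees do far better. For every nondegenerate Gaussian distribution and every $m\ge5$, a deep enough tree comes within a factor $\left(\frac{m-1}{m-3}\right)^2+o(1)$ of the optimal mean squared error, whatever the dimension. The graph parameter that governs this is the \emph{Strahler number}. With random features and a fixed noise level, the least Strahler number at which a binary tree attains excess error $O(1/m)$ is $\Theta(d/m+\log\log d)$. When $m\gg d$, the best excess error at Strahler number $s$ is $\Theta(d^{2^{1-s}}/m)$.
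\end{abstract}

\section{Introduction}

The study of social learning in networks, which goes back to DeGroot \cite{degroot}, asks when parties who publish only their conclusions can match a party who holds all of the evidence. Kearns, Roth and Ryu \cite{krr} gave this question a machine learning form. Agents sit in a directed acyclic graph (DAG). Each runs least squares on some of the features and on its parents' predictions, and then publishes its own prediction. They showed that \emph{depth} is the key resource: a long path on which the features keep recurring approaches the best linear predictor, while a shallow network can fail however large it is.

In that work and its successors, only the columns of the data are dispersed. The agents optimize over the distribution itself, or they all train on the same rows. But parties who train at different times usually train on different examples. Suppose, then, that each agent collects $m$ fresh labeled examples, obtains its parents' predictions on them, and fits. A large network now holds an unlimited amount of data. On the other hand, every agent adds estimation error of its own, so error no longer decreases along edges. We ask:
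\begin{quote}
\textit{Can a network of least squares agents aggregate examples as well as features, and so learn a model that none of its members has enough data to estimate? If so, what property of the graph makes this possible?}
\end{quote}
We leave the learning rule unchanged. Agents cannot be told to average their parents, or to take small steps. Each minimizes its own training error.

\subsection{Our Results and Techniques}

The data are jointly Gaussian. The label has variance $1$, the best linear predictor has mean squared error (MSE) $\sigma^2$, and $R^2=1-\sigma^2$. In the \emph{random feature model}, each observed feature is an independent, uniformly random linear function of the $d$-dimensional input.

\paragraph{Why the Answer Is Not Obvious.}
Consider $d$ independent features that each explain variance $R^2/d$. With population regressions, a path that visits each feature once is exact. With $m$ examples, an agent gains about $R^2/d$ from a new feature and loses about $1/m$ by refitting, so a path stalls when $m\ll d$. Merging looks no better. Two independent weak predictions together explain twice as much as either one. But if both are too weak to detect with $m$ examples, the fitted combination is an almost uniformly random direction in their plane, and it keeps half of the total. To first order, the doubling and the halving cancel. The outcome is decided by the second order term.

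\paragraph{Paths Do Not Aggregate Examples.}
With random features, a path turns out to be a Gibbs sampler, and we compute its stationary law (Theorem~\ref{thm:path}). If $d/m\to\gamma$, the MSE at the end of an infinitely long path tends to $\sigma^2/(1-\gamma)$ when $\gamma<R^2$. This is the error of one learner with all the features and just $m$ examples. When $\gamma\ge R^2$, the MSE tends to $1$, the error of predicting zero.

\paragraph{In a Tree, Five Examples per Agent Suffice.}
In a complete binary tree the second order term accumulates. For every $m\ge5$ and every $d$, the limiting expected MSE is at most
\[
\sigma^2\Big(\frac{m-1}{m-3}\Big)^2
\]
(Theorem~\ref{thm:tree}). No agent with two linearly independent inputs can do better than $\sigma^2\frac{m-1}{m-3}$, even if one input is the optimal predictor. So the whole tree pays the price of a two-variable regression at most twice.

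\paragraph{Beyond Random Features.}
The same guarantee holds for ordinary coordinate features with an arbitrary nonsingular covariance, and with no bound on the coefficients (Theorem~\ref{thm:general}). The reduction makes use of overfitting. An agent with $m$ inputs interpolates its $m$ examples, and we show that layers of such agents \emph{whiten} the features. The proof is an $H$-theorem, which we derive from the Busemann--Straus--Grinberg inequality of convex geometry.

\paragraph{Lower Bounds.}
The Strahler number $s$ of a tree is the height of the largest complete binary tree that it contains as a rooted minor. Paths have $s=1$. Fix $\sigma$ and take random features. In any tree with in-degree at most $b$ and $s\ll d/(bm)$, no agent explains more than $O(1/d)$ of the variance, regardless of depth and size (Theorem~\ref{thm:lb1}). Complete $b$-ary trees match this up to an additive logarithm. A second bound (Theorem~\ref{thm:lb2}) limits the accuracy of trees that do learn. For $m\gg d$, the optimal excess errors of binary trees with $s=1,2,3,\dots$ are of order
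\[
d/m,\qquad d^{1/2}/m,\qquad d^{1/4}/m,\qquad\dots
\]
Together with matching constructions, the two bounds show that $\Theta(d/m+\log\log d)$ is the Strahler number needed for excess error $O(1/m)$ (Corollary~\ref{cor:main}).

\subsection{Additional Related Work}

\paragraph{Networked Aggregation.}
For population regressions, the bounds of \cite{krr} were sharpened by Pal \cite{pal} and by Bateni, Hadizadeh, Hajiaghayi, JafariRaviz and Taherijam \cite{rates}. The latter found the optimal worst-case rate on paths, and proved geometric convergence for each fixed distribution. The same authors treat classification \cite{class} and show that two parents per agent allow exact aggregation \cite{networks}. The closest work is their finite-sample analysis \cite{finite}, which repairs a gap in the one in \cite{krr}. It concerns bounded data and one shared sample of size $m$, and its statistical term is $\widetilde O(d/\sqrt m)$. Our setting is different: the data are Gaussian, and the network as a whole uses many more examples. In exchange we obtain $O(1/m)$ with no dependence on $d$. We know of no earlier analysis of this model with a separate sample for each agent.

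\paragraph{Stacking and Iterated Learning.}
Regression on earlier predictions is known as stacking \cite{wolpert,breiman}, and layers of two-input regressions go back to Ivakhnenko \cite{gmdh}. Eaton et al.\ \cite{anchoring} stack independently trained models in order to bound disagreement. Distributed estimation combines separate samples by a prescribed rule, such as averaging \cite{zdw}. Griffiths and Kalish \cite{gk} observed that a chain of Bayesian learners who sample from their posteriors is a Gibbs sampler. Theorem~\ref{thm:path} finds the same structure in plain least squares. Our positive results are in the spirit of von Neumann's construction of reliable circuits from unreliable gates \cite{vn}.

\paragraph{Tools.}
The distributions in Section~\ref{sec:structure} are classical \cite{kshirsagar,park}, and the graph parameter comes from hydrology \cite{strahler}. Merging weak predictions resembles Kac's collision model and McKean's trees \cite{kac,mckean}. The passage from an integral inequality to an entropy inequality in Section~\ref{sec:general} follows the duality used in \cite{cll,cce}.

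\section{Preliminaries}\label{sec:prelim}

The pair $(x,y)$ is centered and jointly Gaussian, with $\E y^2=1$. The vector $x\in\R^d$ has nonsingular covariance, and $d\ge4$. Let $\cL$ be the space of linear predictors, with inner product $\langle f,g\rangle=\E[f(x)g(x)]$, and let $P_V$ denote orthogonal projection onto $V$. Let $f^*$ be the best predictor in $\cL$, so that
\[
\MSE(f)=1-2\langle f,f^*\rangle+\|f\|^2 .
\]
Put $\sigma^2=\MSE(f^*)$ and $R^2=\|f^*\|^2=1-\sigma^2$. We assume $0<\sigma<1$, and write
\[
e=f^*/R,\qquad \theta=1+2mR^2/\sigma^2 .
\]
From now on, expectations are over the training samples and the choice of features. The \emph{excess error} of an agent with predictor $f$ is $\E\,\MSE(f)-\sigma^2$.

\begin{definition}[Independent Sample Protocol]
The inputs of an agent are the features it observes, if any, and its parents' predictors. There are at most $m$ inputs, and they span a subspace $V\subseteq\cL$. The agent draws $m$ fresh examples, on which its ancestors evaluate their already fixed models. Its predictor is the almost surely unique $f\in V$ of least squared error on these examples.
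\end{definition}

Only the span of the inputs matters, so we often identify a predictor with its line. A \emph{tree} is a network in which every agent except the root has exactly one child. We draw each directly observed feature as a leaf. An agent with one input only rescales it, so we contract such agents. Every internal vertex then has in-degree between $2$ and $m$.

\begin{definition}[Strahler Number]
A leaf has Strahler number $0$. Any other vertex has the maximum of its parents' numbers, plus one if that maximum is attained more than once. The Strahler number of a tree is that of its root.
\end{definition}

A path of agents, with its features attached as leaves, has Strahler number $1$. A tree with Strahler number $s$ has at least $2^s$ leaves.

\begin{definition}[Alignment]
The alignment of a subspace or line $V$ is $c(V)=\|P_Ve\|^2$.
\end{definition}

The best predictor in $V$ has MSE $1-R^2c(V)$. In particular,
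\begin{equation}\label{eq:align}
\MSE(f)\ge\sigma^2+R^2\,(1-c(f)).
\end{equation}

\begin{definition}[Random Feature Model]
The leaves are independent, uniformly random lines in $\cL$.
\end{definition}

When $x\sim N(0,I)$, each feature is thus $w^\top x$ for a fresh random unit vector $w$. This is a rotation invariant counterpart of the random allocation model of \cite{krr}. More generally, call a random line \emph{symmetric} if it has a density and its law is invariant under the orthogonal maps that fix $e$.

We write $(a)_j=a(a+1)\cdots(a+j-1)$. Standard Gaussians $\xi$ and chi variables $\chi_k$ that appear together are independent. We use the following fact \cite[Theorem 3.2.12]{muirhead}: if $Z$ is an $m\times b$ standard Gaussian matrix with $b\le m$, and $w$ is fixed, then
\begin{equation}\label{eq:wishart}
w^\top(Z^\top Z)^{-1}w\sim\|w\|^2/\chi^2_{m-b+1}.
\end{equation}

\section{Learners with Random Features}

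\subsection{Structural Properties of Small-Sample Regression}\label{sec:structure}

Fix an input space $V$ of dimension $b$, where $2\le b\le m$, and let $f$ be the agent's fit. Put
\[
\nu=m-b+1,\qquad r=R^2c(V),\qquad \lambda=\frac r{1-r}.
\]
Since $1-r\ge\sigma^2$, we have $2\nu\lambda\le(\theta-1)\,c(V)$.

\begin{lemma}[Law of the Fit]\label{lem:fit}
The fit has density proportional to $\MSE(f)^{-(m+1)/2}$ on $V$. If $m\ge b+2$, then
\[
\E[\MSE(f)\mid V]=\frac{m-1}{m-b-1}\,\big(1-R^2c(V)\big).
\]
\end{lemma}

\begin{proof}
Let $p=P_Vf^*$. In an orthonormal basis of $V$ the design matrix $Z$ is standard Gaussian. The residuals $y-p$ are independent of $Z$ and have variance $1-r$. So, given $Z$, we have $f-p\sim N(0,(1-r)(Z^\top Z)^{-1})$. By \eqref{eq:wishart}, $f-p$ has the same one-dimensional projections, and hence the same law, as $\sqrt{1-r}\,\xi/\chi_\nu$, where $\xi$ is standard Gaussian in $V$. Its density is proportional to $(1-r+\|f-p\|^2)^{-(\nu+b)/2}$, and its second moment is $(1-r)b/(\nu-2)$. Both claims follow because $\MSE(f)=1-r+\|f-p\|^2$.
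\end{proof}

\begin{lemma}[Law of the Direction]\label{lem:dir}
With respect to a uniform line $u$ in $V$, the line of $f$ has density $(1-r)^{\nu/2}\,G_b(R^2c(u))$, where
\[
G_b(z)=\sum_{j\ge0}\frac{(b/2)_j(\nu/2)_j}{(1/2)_j\,j!}\,z^j .
\]
Consequently $c(f)=B\,c(V)$, where $B\sim\Beta(\frac12+J,\frac{b-1}2)$ given $J$, and $J$ is negative binomial with
\[
\E\,t^J=(1+\lambda(1-t))^{-\nu/2}.
\]
\end{lemma}

\begin{proof}
Let $u$ be a unit vector and $\rho=\langle u,f^*\rangle$. In polar coordinates the density is proportional to $\int_\R|a|^{b-1}(1-2a\rho+a^2)^{-(m+1)/2}\,da$. Insert $z^{-(m+1)/2}\propto\int_0^\infty t^m\exp(-zt^2/2)\,dt$ and substitute $w=at$. The integral becomes a constant multiple of $\E\cosh(\rho\chi_b\chi_\nu)$, whose Taylor series is $G_b(\rho^2)$.

For uniform $u$, the ratio $c(u)/c(V)$ is $\Beta(\frac12,\frac{b-1}2)$, with $j$th moment $(1/2)_j/(b/2)_j$. The $j$th term of $G_b$ therefore has mass $(\nu/2)_j\,r^j/j!$, and it tilts this ratio to $\Beta(\frac12+j,\frac{b-1}2)$. The masses sum to $(1-r)^{-\nu/2}$, and after normalization they give the stated law of $J$.
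\end{proof}

It follows that an agent whose inputs are independent symmetric lines produces a symmetric line. In a tree, the inputs of an agent come from disjoint subtrees, so they are independent. Hence every line in the random feature model is symmetric.

\subsection{Learners Along a Path}

\begin{theorem}[Exact Error of a Long Path]\label{thm:path}
Let each agent on a path observe $k$ random features, where $b=k+1<\min\{d,m-1\}$. The line of the $t$th predictor $f_t$ converges in total variation to the law $\pi$ with density proportional to $G_b(R^2c(u))$. If $k$ and $\sigma$ are fixed and $d,m\to\infty$ with $d/m\to\gamma\in(0,\infty)$, then
\[
\lim_{t\to\infty}\E\,\MSE(f_t)\longrightarrow
\begin{cases}\sigma^2/(1-\gamma)&\text{if }\gamma<R^2,\\ 1&\text{if }\gamma\ge R^2.\end{cases}
\]
\end{theorem}

\begin{proof}
Consider pairs $u\subset V$ consisting of a line and a $b$-dimensional subspace. Weight their rotation invariant law by $G_b(R^2c(u))$. Given $u$, the space $V$ is uniform among those containing $u$, which is how the next agent's input space is distributed. Given $V$, the line $u$ has the law in Lemma~\ref{lem:dir}. So the path is a Gibbs sampler, and $\pi$ is stationary.

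Without the weight, the transition density between lines at angle $\alpha$ is proportional to $(\sin\alpha)^{b-d}\ge1$. The weight multiplies it by at least $\sigma^\nu$. Doeblin's condition holds, which gives convergence.

As in Lemma~\ref{lem:dir}, under $\pi$ we have $c(u)\sim\Beta(\frac12+J,\frac{d-1}2)$, where now the probabilities $w_j=\Pr[J=j]$ satisfy
\[
\frac{w_{j+1}}{w_j}=\frac{b+2j}{2+2j}\cdot\frac{\nu+2j}{d+2j}\,R^2 .
\]
The first factor is at least $1$, and tends to $1$ as $j\to\infty$. At $2j=\tau m$, the rest tends uniformly to $R^2(1+\tau)/(\gamma+\tau)$. Let $\tau^*=\max\{0,(R^2-\gamma)/\sigma^2\}$. This limit is above $1$ for $\tau<\tau^*$ and below $1$ for $\tau>\tau^*$, and it is bounded away from $1$ outside any neighborhood of $\tau^*$. So the weights decay geometrically away from $\tau^*$, and $2J/m\to\tau^*$ in probability. Hence $c(u)\to\tau^*/(\tau^*+\gamma)$, and $1-R^2c(u)$ tends to the claimed value.

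Finally, the next input space satisfies
\begin{equation}\label{eq:pathstep}
\E[1-c(V)\mid u]=\Big(1-\frac k{d-1}\Big)(1-c(u)),
\end{equation}
and the factor $\frac{m-1}{m-b-1}$ in Lemma~\ref{lem:fit} tends to $1$.
\end{proof}

The failure of paths is not an effect of rotation invariance. It also occurs with independent coordinates.

\begin{proposition}[Coordinate Features on a Path]
Let $x\sim N(0,I)$, and let each agent on a path observe one independent, uniformly random coordinate. Then every agent has excess error at least $R^2d/(d+12\theta)$.
\end{proposition}

\begin{proof}
Let $u$ be a unit vector along the incoming prediction, and let $w=e-P_ue$. If $u\ne\pm x_i$, observing $x_i$ gives $c(V)-c(u)=w_i^2/(1-u_i^2)$. This gain never exceeds $\|w\|^2=1-c(u)$, and it is at most $2w_i^2$ for all but one $i$. With probability at least $1/2$ we have $\dim V=2$, and then Jensen's inequality gives
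\[
\E[1-B\mid V]=\E\frac1{2+2J}\ge\frac1{2+\nu\lambda}\ge\frac1{2\theta}.
\]
Therefore $\E[c(f)\mid u]\le c(u)+3(1-c(u))/d-c(u)/(4\theta)$. The right side is a nondecreasing affine function of $c(u)$, with fixed point $12\theta/(d+12\theta)$. The first agent has mean alignment $1/d$, which is smaller. Induction and \eqref{eq:align} finish the proof.
\end{proof}

\subsection{Learners in a Complete Tree}

For a random line or subspace, we track the two equivalent quantities
\[
K=\frac1{\E c}-1,\qquad \eps=1-\E c,\qquad\text{so that}\quad \frac1\eps=1+\frac1K .
\]
The next two lemmas bound what an agent gains by pooling its inputs and what it loses by fitting.

\begin{lemma}[Gain from Pooling]\label{lem:pool}
If $V$ is spanned by independent symmetric lines $u_1,\dots,u_b$, then $1/K(V)\ge\sum_i1/K(u_i)$.
\end{lemma}

\begin{proof}
Let $g_i=P_{u_i}e/\E c(u_i)$. By symmetry $\E g_i$ is a multiple of $e$, and $\E\langle g_i,e\rangle=1$, so $\E g_i=e$. Also $\E\|g_i-e\|^2=K(u_i)$. Define $\kappa$ by $1/\kappa=\sum_i1/K(u_i)$, and let $g=\sum_i\kappa g_i/K(u_i)\in V$. Then $\E g=e$, and $\E\|g\|^2=1+\kappa$ by independence. By Cauchy--Schwarz, $1=(\E\langle g,P_Ve\rangle)^2\le(1+\kappa)\,\E c(V)$.
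\end{proof}

\begin{lemma}[Loss from Fitting]\label{lem:loss}
Let $V$ be a random $b$-dimensional input space, where $m\ge2b+1$. Put $\mu=b\nu/(b+2)$ and $n=\mu R^2$. Then $\eps(f)\le\eps(V)+(b-1)/n$. Moreover, if $K(V)\le\kappa$, then
\[
K(f)\le\kappa+(b-1)\,\frac{(1+\kappa)(\kappa+\sigma^2)}{\kappa+\sigma^2+n}.
\]
\end{lemma}

\begin{proof}
Let $\lambda'=\mu\lambda/b$. Since $\nu\ge b+2$, Bernoulli's inequality gives $\E\,t^J\le(1+\lambda'(1-t))^{-b/2-1}$ for $t\in[0,1]$. Hence, given $V$,
\[
\E[1-B]=\E\,\frac{b-1}{b+2J}=\frac{b-1}2\int_0^1t^{b/2-1}\,\E\,t^J\,dt\le\frac{b-1}{b(1+\lambda')}=\frac{b-1}{b+\mu\lambda}.
\]
The integral is evaluated by substituting $w=t/(1+\lambda'(1-t))$. As $\mu\lambda\ge n\,c(V)$, the first claim follows.

The same bound gives $R^2\,\E[c(f)\mid V]\ge g(r)$, where
\[
g(r)=r\,\frac{1+\mu\lambda}{b+\mu\lambda}=\frac{r\,(1+(\mu-1)r)}{b+(\mu-b)r}.
\]
We have $g'(0)=1/b$ and $g''(r)=2b(b-1)\mu/(b+(\mu-b)r)^3>0$, so $g$ is increasing and convex on $[0,1]$. By Jensen's inequality, $R^2\,\E c(f)\ge g(R^2/(1+\kappa))$. At this argument $\mu\lambda=n/(\kappa+\sigma^2)$, and rearranging gives the second claim.
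\end{proof}

We now iterate these lemmas. The dimension enters only through the starting value.

\begin{theorem}[Dimension-Free Error in a Complete Tree]\label{thm:tree}
Let $2\le b\le d$ and $m\ge2b+1$, and define $\mu$ and $n$ as in Lemma~\ref{lem:loss}. Let $f_h$ be the predictor at the root of a complete $b$-ary tree of height $h$ whose leaves are i.i.d.\ symmetric lines. Then
\[
\limsup_{h\to\infty}\E\,\MSE(f_h)\le\sigma^2\cdot\frac\mu{\mu-1}\cdot\frac{m-1}{m-b-1}.
\]
For $b=2$ this bound is $\sigma^2\big(\frac{m-1}{m-3}\big)^2$. In the random feature model with $n\ge2$, it is reached up to an additive $\eta\in(0,1)$ at height $O\big(d/(bmR^2)+\log(d/\eta)\big)$.
\end{theorem}

\begin{proof}
If $n\le1$, then $\sigma^2\mu/(\mu-1)\ge1$, and Lemma~\ref{lem:fit} already gives the bound. So let $n>1$.

Let $V_h$ be the input space at height $h$. By Lemmas~\ref{lem:pool} and~\ref{lem:loss}, $K(V_h)\le\kappa_h$ and $K(f_h)\le b\kappa_{h+1}$, where $\kappa_1=K(\text{leaf})/b$ and
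\[
\kappa_{h+1}=\kappa_h-\frac{b-1}b\cdot\frac{(n-1)(\kappa_h-\kappa^*)}{\kappa_h+\sigma^2+n},\qquad\kappa^*=\frac{\sigma^2}{n-1}.
\]
Each step multiplies $\Delta_h=\kappa_h-\kappa^*$ by a factor in $(0,1)$. So $\kappa_h$ stays bounded, the factors stay away from $1$, and $\kappa_h\to\kappa^*$. Lemma~\ref{lem:fit} gives
\[
\E\,\MSE(f_h)\le\frac{m-1}{m-b-1}\cdot\frac{\kappa_h+\sigma^2}{\kappa_h+1},
\qquad\text{and}\qquad\frac{\kappa^*+\sigma^2}{\kappa^*+1}=\frac{\sigma^2\mu}{\mu-1}.
\]
This proves the limit. The upper bound just displayed is an increasing, $2$-Lipschitz function of $\kappa_h$.

If $n\ge2$, then $\kappa^*\le1$, so $\kappa_h+\sigma^2+n\le\Delta_h+2n$. Hence, when $\Delta_h>0$,
\begin{equation}\label{eq:progress}
\Delta_{h+1}\le\Delta_h-\tfrac1{12}\min\{\Delta_h,n\}.
\end{equation}
Random features have $\kappa_1=(d-1)/b$. Since $\mu\ge m/4$, the bound on the height follows.
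\end{proof}

\subsection{Trees with Small Strahler Number}

Once the predictions are informative, a complete tree uses more branching than it needs. A \emph{comb} over a tree $T$ is a path that starts at the root of a copy of $T$, and in which each later agent also receives the root of a fresh copy of $T$. However long it is, a comb raises the Strahler number by at most one. In this subsection $b=2$, $m\ge5$ and $n=(m-1)R^2/2$.

\begin{lemma}[Combs Take Square Roots]\label{lem:comb}
In the random feature model, if the root of $T$ has $K\le K_0$, then the root of some comb over $T$ has $\eps\le2/n+\sqrt{K_0/n}$.
\end{lemma}

\begin{proof}
Along the comb, Lemma~\ref{lem:pool} gives $1/\eps(V_{t+1})\ge1/\eps_t+1/K_0$. By Lemma~\ref{lem:loss},
\[
\eps_{t+1}\le\eps_t-\frac{\eps_t^2}{K_0+\eps_t}+\frac1n .
\]
Let $z=2/n+\sqrt{K_0/n}$. While $\eps_t>z$, each step lowers $\eps_t$ by at least $z^2/(K_0+z)-1/n>0$. This cannot continue forever.
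\end{proof}

\begin{theorem}[Upper Bound in Terms of Strahler Number]\label{thm:comb}
Consider the random feature model with $n\ge64$.
\begin{enumerate}
\item If $n\ge18d$, then for each $s\ge1$ some binary tree with Strahler number at most $s$ has excess error at most $20\,d^{2^{1-s}}/(m-3)$.
\item For every $d$, some binary tree with Strahler number $O(d/n+\log\log d)$ has excess error at most $40/(m-3)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $1\le D\le n/18$, call a tree \emph{$D$-good} if its root has $\eps\le9D/n$. Since $c(V)\ge c(f)$, Lemma~\ref{lem:fit} bounds the excess error of such a tree by $(2+18D)/(m-3)\le 20D/(m-3)$. A $D$-good tree has $\eps\le1/2$, so $K\le18D/n$. By Lemma~\ref{lem:comb}, some comb over it has $n\eps\le2+\sqrt{18D}$, and is therefore $\sqrt D$-good.

Suppose that $n\ge18d$. On a path with one feature per agent, \eqref{eq:pathstep} and Lemma~\ref{lem:loss} give $\eps_{t+1}\le(1-\frac1{d-1})\eps_t+\frac1n$. So a long path is $d$-good. Taking $s-1$ successive combs proves the first claim.

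If $n<18d$, then by \eqref{eq:progress} a complete binary tree of height $O(d/n)$ has $K\le n/16$. Some comb over it has $\eps\le1/2$, and so is $(n/18)$-good. In both cases we have a $D$-good tree with $D\le d$. After $\lceil\log_2\log_2d\rceil$ further combs we have a $2$-good tree.
\end{proof}

\section{Extension to Arbitrary Gaussian Features}\label{sec:general}

We now return to the coordinate features $x_1,\dots,x_d$, with arbitrary nonsingular covariance. Theorem~\ref{thm:tree} requires only a supply of independent symmetric lines. We show that the network can produce them itself, to any desired accuracy.

\subsection{Interpolating Agents}

Define $|f|_*^2=\|f\|^2-\langle f,f^*\rangle^2$, which is the conditional variance of $f(x)$ given $y$. It is a Euclidean norm on $\cL$, because $R<1$.

\begin{lemma}[Interpolation Is Isotropic]\label{lem:interp}
If $\dim V=m$, then the line of the fit is uniformly distributed in the Euclidean space $(V,|\cdot|_*)$.
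\end{lemma}

\begin{proof}
Here $\nu=1$, so $G_m(z)=(1-z)^{-m/2}$. By Lemma~\ref{lem:dir}, the density at a vector $u$ with $\|u\|=1$ is proportional to $|u|_*^{-m}$. By polar coordinates, this is also the law of the line through a Gaussian vector in $V$ with density proportional to $\exp(-|v|_*^2/2)$.
\end{proof}

\subsection{An $H$-Theorem for Random Spans}

Fix a $d$-dimensional Euclidean space and $2\le b<d$. Let $U$ be the uniform law on lines, $\bar U$ the uniform law on $b$-dimensional subspaces, and $U_V$ the uniform law on lines in $V$. For a law $\pi$ on lines that has a density, let $\mathsf S\pi$ be the law of the span of $b$ independent draws from $\pi$. Let $\mathsf Q\pi$ be the law of a uniform line in that span. We use two published results.

\begin{itemize}
\item \textbf{The Busemann--Straus--Grinberg inequality} \cite{bs,grinberg}, for which convexity is not required \cite{gardner}. Applied to the star body with a positive, even, continuous radial function $\rho$, it states that
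\begin{equation}\label{eq:bsg}
\E_{V\sim\bar U}\big[(\E_{U_V}\rho^b)^d\big]\le(\E_U\rho^d)^b .
\end{equation}
\item \textbf{The Blaschke--Petkantschin formula} \cite[Theorem 7.2.1]{sw}. The conditional law $\Lambda_V$ of $b$ independent uniform lines, given that they span $V$, has density proportional to $\mathrm{vol}(u_1,\dots,u_b)^{d-b}$ with respect to $U_V^{\otimes b}$. In particular, $\Lambda_V$ is equivalent to $U_V^{\otimes b}$ and is weakly continuous in $V$.
\end{itemize}
We also use three standard properties of relative entropy \cite{de}: the chain rule, joint lower semicontinuity under weak convergence, and the formula $\KL(P\|P')=\sup_\varphi\{\E_P\varphi-\log\E_{P'}\exp\varphi\}$ over bounded continuous $\varphi$.

\begin{proposition}[Whitening]\label{prop:white}
If $\KL(\pi_0\|U)<\infty$, then $\pi_t=\mathsf Q^t\pi_0$ has a density for every $t$, and converges weakly to $U$.
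\end{proposition}

\begin{proof}
\textbf{Step 1: Entropy decreases.} Let $\varphi$ be a continuous function on lines with $\E_U\exp\varphi=1$. Jensen's inequality and \eqref{eq:bsg}, with $\rho=\exp(\varphi/d)$, give
\[
\E_{V\sim\bar U}\exp(b\,\E_{U_V}\varphi)\le\E_{V\sim\bar U}\big[(\E_{U_V}\rho^b)^d\big]\le1 .
\]
So the variational formula gives $\KL(\mathsf S\pi\|\bar U)\ge b\,\E_{\mathsf Q\pi}\varphi$. Taking the supremum over $\varphi$ yields $\KL(\mathsf S\pi\|\bar U)\ge b\,\KL(\mathsf Q\pi\|U)$.

Let $\tilde\pi$ be the mixture of the laws $\Lambda_V$ over $V\sim\mathsf S\pi$. By the chain rule,
\[
b\,\KL(\pi\|U)=\KL(\mathsf S\pi\|\bar U)+\KL(\pi^{\otimes b}\|\tilde\pi)\ge b\,\KL(\mathsf Q\pi\|U)+\KL(\pi^{\otimes b}\|\tilde\pi).
\]
Hence $\KL(\pi_t\|U)$ is finite and nonincreasing, and $\KL(\pi_t^{\otimes b}\|\tilde\pi_t)\to0$.

\textbf{Step 2: Every limit is uniform.} The space of lines is compact, so it suffices to show that any subsequential weak limit $\pi$ equals $U$. By lower semicontinuity, $\KL(\pi\|U)<\infty$, so $\pi$ has a density $\psi$. The span is continuous at linearly independent tuples, and these have full $\pi^{\otimes b}$-measure. So along the subsequence $\mathsf S\pi_t\to\mathsf S\pi$ and $\tilde\pi_t\to\tilde\pi$. Lower semicontinuity now gives $\pi^{\otimes b}=\tilde\pi$.

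Thus $\prod_i\psi(u_i)$ is almost everywhere a function of the span alone. For almost every $V$, this product is then constant $U_V^{\otimes b}$-almost everywhere. A product of i.i.d.\ nonnegative variables is constant only if each factor is, so $\psi$ is $U_V$-almost everywhere constant. Since $u_1$ and $u_2$ both lie in the span, $\psi(u_1)=\psi(u_2)$ for $U^{\otimes b}$-almost every tuple. Hence $\psi$ is constant.
\end{proof}

To start this process, we need a line of finite entropy. A \emph{seed} is a path of $d$ agents who observe $x_1,\dots,x_d$ in order.

\begin{lemma}[Seeds Have Finite Entropy]\label{lem:seed}
The last line of a seed has finite relative entropy with respect to the uniform law of any Euclidean norm on $\cL$.
\end{lemma}

\begin{proof}
Changing the Euclidean norm changes the uniform law in each subspace by a factor that is bounded above and below, uniformly over subspaces. So we may use the norm in which $x_1,\dots,x_d$ are orthonormal. Write the lines along the seed as $u_1=x_1$ and $u_i=\cos\alpha_i\,u_{i-1}+\sin\alpha_i\,x_i$, with $|\alpha_i|<\pi/2$. By Lemma~\ref{lem:dir}, each $\alpha_i$ has a uniformly bounded density given the earlier angles. These angles are the spherical coordinates of $u_d$, in which the uniform law has density proportional to $\prod_i\cos^{i-2}\alpha_i$. The relative entropy is therefore at most a constant plus $\sum_i(i-2)\,\E\log(1/\cos\alpha_i)$, which is finite.
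\end{proof}

\subsection{Overall Guarantee}

Let $T(t,h)$ be the following tree. At the bottom are disjoint seeds. Above them are $t$ levels of agents with $m$ parents each, and above those are $h$ levels of agents with two parents each. Only the agents in the seeds observe features. Apart from the two heights, nothing in the design depends on the distribution.

\begin{theorem}[Five Examples per Agent Suffice]\label{thm:general}
Let $m\ge5$. For every distribution as in Section~\ref{sec:prelim} and every $\eta>0$, there is an $h$ such that, for all large enough $t$, the root of $T(t,h)$ satisfies
\[
\E\,\MSE(f)\le\sigma^2\Big(\frac{m-1}{m-3}\Big)^2+\eta .
\]
\end{theorem}

\begin{proof}
Let $\pi_t$ be the law of a line entering the binary levels. Suppose that $m<d$. By Lemmas~\ref{lem:interp} and~\ref{lem:seed} and Proposition~\ref{prop:white} with $b=m$, the laws $\pi_t$ converge to the uniform law $\pi_\infty$ of $(\cL,|\cdot|_*)$. This law is symmetric, because the orthogonal maps of $\cL$ that fix $e$ preserve $|\cdot|_*$. If $m\ge d$, then the inputs of an agent with $m$ parents span $\cL$ almost surely. By Lemma~\ref{lem:dir}, $\pi_t$ is then one fixed symmetric law $\pi_\infty$ for all $t\ge1$.

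By Theorem~\ref{thm:tree}, choose $h$ so that the binary tree with leaves drawn from $\pi_\infty$ meets the bound with $\eta/2$ in place of $\eta$. Suppose that the laws of two independent parents converge weakly to laws with densities. Then the law of their span converges. By Lemma~\ref{lem:dir}, so does the law of the child's line, and its limit again has a density. After $h$ such steps we find that $\E c(V)$ at the root converges, as $t\to\infty$, to its value under $\pi_\infty$. Lemma~\ref{lem:fit} completes the proof.
\end{proof}

\begin{remark}
The tree can be made binary if the agents in the $t$ middle levels use only two of their examples. The proof is the same, with $b=2$ in Proposition~\ref{prop:white}. In either version the argument uses compactness, and it gives no bound on $t$.
\end{remark}

\section{Lower Bounds: Branching is Necessary}

We return to the random feature model and prove two lower bounds. Both hold for trees of any depth and size, and both track the odds
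\[
X=\frac c{1-c}.
\]
A uniform line has $X\sim\xi^2/\chi^2_{d-1}$. We write $M_j$ for the $j$th moment of this variable, so that $M_1=1/(d-3)$.

\begin{lemma}[Moment Comparison]\label{lem:compare}
Let $V$ be spanned by $b<d$ independent symmetric lines $u_i$. If $\E X(u_i)^l\le v_i^lM_l$ for all $i$ and all $l\le j$, then
\[
\E X(V)^j\le\E\Big(\frac{\sum_iv_i\xi_i^2}{\chi^2_{d-b}}\Big)^j .
\]
\end{lemma}

\begin{proof}
We can write $u_i$ as the line through $a_ie+\omega_i$. Here $\omega_i$ is a uniform unit vector in $e^\perp$, and $a_i$ is independent of it, has a symmetric sign, and satisfies $a_i^2=X(u_i)$. If $\Gamma$ is the Gram matrix of the $\omega_i$, then
\[
X(V)=\max_{w\ne0}\frac{(w^\top a)^2}{w^\top\Gamma w}=a^\top\Gamma^{-1}a .
\]
Let $\zeta\sim N(0,\Gamma^{-1})$ given $\Gamma$. Then $\E X(V)^j=\E(a^\top\zeta)^{2j}/\E\xi^{2j}$. Averaging over the signs of the $a_i$ removes every monomial that has an odd exponent. What remains is a polynomial in the moments $\E a_i^{2l}$ with $l\le j$, whose coefficients are nonnegative and do not depend on the laws of the $a_i$.

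So $\E X(V)^j$ can only increase if we replace each $u_i$ by the line through $\sqrt{v_i}\,\xi_ie+g_i$, where $g_i$ is standard Gaussian in $e^\perp$. For these lines, the same formula for $X(V)$ holds with the Gram matrix of the $g_i$, and \eqref{eq:wishart} gives the stated law.
\end{proof}

\subsection{Learning Anything Requires Strahler Number $\Omega(d/(bm))$}

A large tree can amplify rare lucky predictions, so a bound on the mean of $X$ cannot be maintained by itself. We control $d/8$ moments at once. The first step is to compare a fitted line with a uniformly random line in $V$.

\begin{lemma}[Advantage over a Random Direction]\label{lem:select}
In the notation of Lemma~\ref{lem:dir}, for every integer $j\ge1$ and $q=\min\{j,(b-1)/2\}$,
\[
\E[B^j\mid V]\le\frac{(1/2)_j}{(b/2)_j}\,(1+2\nu\lambda)^q .
\]
\end{lemma}

\begin{proof}
Let $S_q=(\frac12+q)_J/(\frac12)_J$. Then
\[
\E[B^j\mid J]=\frac{(1/2)_j}{(b/2)_j}\cdot\frac{(1/2+j)_J\,(b/2)_J}{(1/2)_J\,(b/2+j)_J}\le\frac{(1/2)_j}{(b/2)_j}\,S_q .
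\]
For an integer $l\ge0$, the Chu--Vandermonde identity gives $S_l=\sum_i\binom li J(J-1)\cdots(J-i+1)/(1/2)_i$. The $i$th factorial moment of $J$ is $(\nu/2)_i\lambda^i\le(1/2)_i(\nu\lambda)^i$. Hence $\E S_l\le w^l$, where $w=1+\nu\lambda$. This settles integer $q$.

Now let $q=l+\frac12$. Multiply the inequalities $\big(\frac{z+1}{z+1/2}\big)^2\le\frac{z+5/4}{z+1/4}$ over $z=l,\dots,l+J-1$ to obtain
\[
(S_q/S_l)^2\le1+\frac J{l+1/4}\le1+\frac{2J}{l+1/2}=\frac{2S_{l+1}}{S_l}-1 .
\]
By Cauchy--Schwarz, $(\E S_q)^2\le\E S_l\,(2w^{l+1}-\E S_l)\le w^{2l}(2w-1)\le(1+2\nu\lambda)^{2q}$.
\end{proof}

At every vertex, all parents but one have a smaller Strahler number, and therefore obey a stronger bound. We show that the dilution they cause outweighs the advantage in Lemma~\ref{lem:select}.

\begin{theorem}[Branching as a Barrier]\label{thm:lb1}
In the random feature model, consider any tree with in-degree at most $b$ and Strahler number $s\ge1$. If $88\,sb\theta\le d$, then every agent satisfies
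\[
\E\,\MSE(f)\ge1-\frac{2R^2}{d-3}.
\]
\end{theorem}

\begin{proof}
Let $N=\lfloor d/8\rfloor$ and $\delta=44b\theta/d$. Then $s\delta\le1/2$, so $(1-\delta)^{-s}\le2$. We prove by induction on the tree that a vertex with Strahler number $i$ satisfies
\begin{equation}\label{eq:claim}
\E X^j\le(1-\delta)^{-ij}M_j\qquad(1\le j\le N).
\end{equation}
The case $j=1$ gives $\E c\le2/(d-3)$, and the theorem then follows from \eqref{eq:align}.

Leaves satisfy \eqref{eq:claim} with equality. Consider an agent with Strahler number $i\ge1$, and let $v=(1-\delta)^{-i}\le2$. From here on $b=k+1$ denotes this agent's own in-degree, so that $\delta\ge44b\theta/d$ and $b\le d/4$.

\textbf{Step 1: The input space.} At most one parent has Strahler number $i$. So Lemma~\ref{lem:compare} applies with one parameter equal to $v$ and the other $k$ equal to $v(1-\delta)$. Its numerator is then $v(1-\delta W)\chi_b^2$, where $W\sim\Beta(\frac k2,\frac12)$ is independent of $\chi_b^2$. For $j\le N$ we obtain
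\[
\E X(V)^j\le L_j:=v^j\,\E(1-\delta W)^j\,\prod_{l=1}^j\frac{b+2l-2}{d-b-2l}.
\]
Each denominator is at least $d/2$, so $L_{j+1}/L_j\le4(b+2j)/d$ for $j<N$.

\textbf{Step 2: The fit.} Write $X=X(V)$ and $q=\min\{j,k/2\}$. We have $X(f)\le BX$ and $2\nu\lambda\le\theta\min\{1,X\}$. So Lemma~\ref{lem:select} gives
\[
\E X(f)^j\le\frac{(1/2)_j}{(b/2)_j}\,\E\big[X^j(1+\theta\min\{1,X\})^q\big].
\]
We claim that the last expectation is at most $L_j(1+4\theta(b+6j)/d)^q$. If $3j>N$, this holds because $24j/d>1$. If $3j\le N$, Cauchy--Schwarz bounds the square of the expectation by $\E X^j\cdot\E[X^j(1+\theta X)^{2q}]$. Since $2q$ is an integer and $2q\le2j$, the claim follows by expanding the binomial and applying Step 1.

Next, $2q/k\le1$ and $\frac{2q}k(b+6j)\le10j$. By Bernoulli's inequality,
\[
(1+4\theta(b+6j)/d)^q\le(1+40\theta j/d)^{k/2}.
\]

\textbf{Step 3: The dilution.} The variable $W\chi_b^2$ has the law of $\chi_k^2$, and its mean given $W$ is $bW$. By Jensen's inequality,
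\[
\E(1-\delta W)^j\le\E\exp(-j\delta W)\le\E\exp(-j\delta\chi_k^2/b)=(1+2j\delta/b)^{-k/2}\le(1+88\theta j/d)^{-k/2}.
\]
Also, since $j\le d/8$,
\[
\frac{(1/2)_j}{(b/2)_j}\prod_{l=1}^j\frac{b+2l-2}{d-b-2l}=M_j\prod_{l=1}^j\frac{d-1-2l}{d-b-2l}\le M_j\exp(2kj/d)\le M_j\,(1+8j/d)^{k/2}.
\]

Combining the three steps gives
\[
\E X(f)^j\le v^jM_j\left[\frac{(1+40\theta j/d)(1+8j/d)}{1+88\theta j/d}\right]^{k/2}.
\]
The bracket is at most $1$, because $8j/d\le1\le\theta$. This proves \eqref{eq:claim}.
\end{proof}

\subsection{Each Level of Branching Gains at Most a Square Root}

\begin{theorem}[Lower Bound on Accuracy]\label{thm:lb2}
In the random feature model, let $D=d\min\{d,\theta\}$. In any tree with in-degree at most $b$ and Strahler number at most $s$, where $s\ge1$, every agent has excess error at least
\[
\frac{R^2}{24}\min\Big\{1,\ \frac{D^{2^{-s}}}{96\,b\,\theta}\Big\}.
\]
\end{theorem}

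\begin{proof}
Since $c(f)=B\,c(V)$, we have $1/X(f)\ge1/X(V)+(1-B)/B$. Given $V$, the ratio $(1-B)/B$ has the law of $\chi^2_{\dim V-1}/\chi^2_{1+2J}$. The numerator is at least $1$ with probability at least $1/4$. The denominator has mean $1+\nu\lambda\le\theta$, so it is at most $2\theta$ with probability at least $1/2$. Hence, with conditional probability at least $1/8$,
\begin{equation}\label{eq:noise}
\frac1{X(f)}\ge\frac1{X(V)}+\frac1{2\theta}.
\end{equation}
Write $z=\E X/\theta$. The function $H(z)=z-z^2/(8(z+2))$ is increasing and concave. By \eqref{eq:noise}, $\E[X(f)/\theta\mid V]\le H(X(V)/\theta)$, so Jensen's inequality gives $z(f)\le H(z(V))$.

Let $z_i=96b\,D^{-2^{-i}}$. By \eqref{eq:align}, it suffices to show that $\E[1-c(f)]\ge\frac1{24}\min\{1,1/(\theta z_s)\}$. Note that $1-c=1/(1+X)$. If $z_s>1$, then \eqref{eq:noise} is already enough, as it gives $\E[1-c(f)]\ge1/(8(1+2\theta))\ge1/(24\theta)$.

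Suppose that $z_s\le1$. Then $d\ge\sqrt D\ge96b$. We show by induction on the tree that a vertex with Strahler number $i$ has $z\le z_i$. A leaf has $z=1/(\theta(d-3))\le z_0$. For $i\ge1$, we have $z_i\ge96b/d$ and $z_i^2=96b\,z_{i-1}$. At most one parent has Strahler number $i$, so Lemma~\ref{lem:compare} with $j=1$ gives
\[
z(V)\le\frac{d-3}{d-b-2}\,(z_i+b\,z_{i-1})\le z_i+\frac{2b}d\,z_i+2b\,z_{i-1}\le z_i+\frac{z_i^2}{24}.
\]
Since $z_i\le1$, it follows that $z(f)\le H(z_i+z_i^2/24)\le z_i$. This completes the induction. Finally, Jensen's inequality gives $\E[1-c(f)]\ge1/(1+\theta z_s)$.
\end{proof}

The two lower bounds match the constructions of Theorem~\ref{thm:comb}.

\begin{corollary}[The Optimal Strahler Number]\label{cor:main}
Fix $\sigma$. There is a constant $C$ such that the following hold for binary trees in the random feature model whenever $d,m\ge C$. All constants depend only on $\sigma$.
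\begin{enumerate}
\item The least Strahler number of a tree with excess error at most $40/(m-3)$ is $\Theta(d/m+\log\log d)$.
\item If $m\ge Cd$ and $s\ge1$, the infimum of the excess error over trees with Strahler number at most $s$ is $\Theta(d^{2^{1-s}}/m)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both $n$ and $\theta$ are $\Theta(m)$, and Theorem~\ref{thm:comb} gives the upper bounds. For the first claim, Theorem~\ref{thm:lb1} forces $s>d/(176\,\theta)$. Theorem~\ref{thm:lb2} forces $d^{2^{-s}}=O(1)$, and so $s\ge\log_2\log d-O(1)$. For the second claim, $\theta\ge d$, so Theorem~\ref{thm:lb2} applies with $D=d^2$.
\end{proof}

\begin{remark}
For fixed $\sigma$, Theorem~\ref{thm:lb1} shows that a binary tree needs $2^{\Omega(d/m)}$ vertices to learn anything from random features. By Theorem~\ref{thm:tree}, $2^{O(d/m)}\,\mathrm{poly}(d,m)$ vertices suffice for excess error $O(1/m)$. So the exponential size of our construction is unavoidable for trees in this model. Our lower bounds do not cover DAGs that reuse predictions, or trees that deliberately reuse features. Whether a DAG of polynomial size can learn from a constant number of examples per agent remains open, as does the extension to non-Gaussian data.
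\end{remark}

\end{document}
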